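# How Many Knockouts Does RIDS Need? Upper and Lower Bounds on Random Regular Gene Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The RIDS method of Wai, Scaglione, Harush, Barzel and Leshem infers a gene regulatory network from perturbed steady states by $\ell_1$ minimization. Its recovery guarantee uses a linearization and needs every gene to have a perturbed regulator. On a $d$-regular network of $n$ genes, this takes at least $n/d$ experiments. We study how many experiments the program needs under the exact nonlinear dynamics. Our setting is a random $d$-regular network with fixed $d\ge3$, activating links, a known Hill response of exponent below one, random knockouts and noiseless data.

With equal weights, $\Theta(\log n)$ knockouts are necessary and sufficient for the non-negative program to recover the whole network. With unequal weights, the answer depends on an explicit exponent $\gamma\in(0,1)$ that measures the spread of the link gains. If $d(1-\gamma)>2$, then $O(n^\gamma\log n)$ knockouts suffice. The worst weights require $n^{\min\{\gamma,1/2\}-o(1)}$, so the exponent is sharp when $d\ge5$ and $\gamma\le1/2$. Without the sign constraint, $o(\sqrt n)$ knockouts fail on any given gene with two regulators whose activities differ by a fixed factor. The lower bounds concern the program, not arbitrary estimators.

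## 1 Introduction

Knocking out a gene gives causal information about a gene regulatory network (GRN), but each experiment is expensive. Since most genes have few regulators, one hopes that sparse recovery can replace most of the experiments. The difficulty is that the sensing matrix cannot be designed. It consists of steady states, which the unknown network itself produces.

Wai et al. [1] proposed the RIDS program for this problem. They showed that, with a non-negativity constraint, it can succeed with a number of experiments proportional to the maximum in-degree. Their argument builds on work on opinion dynamics [2] and on the theory of non-negative sparse solutions [3, 4, 5], and the framework was developed further in [6]. The theorem in [1] treats a one-step linear approximation as exact. It also requires the links leaving the perturbed genes to form an expander that covers every gene. When the degrees are bounded, a constant fraction of all genes must therefore be perturbed.

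Other work mostly concerns identifiability. Hayden et al. [7] showed that single-node inputs can leave a sparse linear network undetermined, and observed numerically that basis pursuit needs more experiments than uniqueness does. Identifiability criteria are also known for linear responses on a given topology [8] and for linear stochastic dynamics [9]. To our knowledge, for RIDS on random bounded-degree networks there is neither a guarantee with $o(n)$ knockouts nor a lower bound that grows with $n$.

Here we prove both, for noiseless random knockouts in activating Hill networks. For equal weights, the linear requirement falls to $O(\log n)$ and can fall no further. In particular, no bound in terms of the in-degree alone is possible. If the gains may vary by any fixed factor, the worst-case cost becomes polynomial in $n$, and we find its exponent when $d\geq5$ and the spread is moderate. The improvement comes from the weak, long-range responses that the one-step approximation discards.

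**Notations.** We write $[n]=\{1,\dots,n\}$, and $\mathbf e_j$ is the $j$th unit vector. The length of a shortest directed path from $k$ to $j$ is $\operatorname{dist}(k,j)$, and $T=\log_d n$. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$. Constants may depend on the fixed parameters, but not on $n$, the graph or the weights. We always take $n$ large.

## 2 Model & Main Results

Let $G$ be a directed graph on $[n]$, without loops or repeated edges, in which all in-degrees and out-degrees equal $d\ge3$. Let $N_j$ be the set of regulators of gene $j$. The weight $A_{jl}$ is positive for $l\in N_j$ and zero otherwise. As in [1], the dynamics are

$$\dot x_j=-x_j+\sum_l A_{jl}h(x_l),\qquad h(x)=\frac{x^b}{1+x^b},\qquad 0<b<1. \tag{1}$$

The simulations in [1] use $b=1/2$. Let $\bar{\mathbf x}$ be the positive steady state. Let $\mathbf x[k]$ be the steady state in which $x_k$ is held at zero and all other coordinates are positive. Both exist and are unique (Appendix A). We call $h(\bar x_j)$ the *activity* of gene $j$, and define

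$$P_{jl}=\frac{A_{jl}h(\bar x_l)}{\bar x_j},\qquad \theta_j=\frac{\bar x_jh'(\bar x_j)}{h(\bar x_j)}=b\,(1-h(\bar x_j)),\qquad M_{jl}=\theta_jP_{jl}.$$

The matrix $\mathbf P$ is row-stochastic. The *gain* $M_{jl}$ is the factor by which a small relative change of activity passes from $l$ to $j$.

Fix $0<\theta_-\le\theta_+<b$ and put $\lambda_\pm=\theta_\pm/d$. We call $\mathbf A$ *admissible* if every link has gain at least $\lambda_-$ and every gene has total gain $\theta_j\le\theta_+$. The spread of the gains is measured by

$$\gamma=1-\frac{\log\theta_+}{\log\theta_-}\in[0,1). \tag{2}$$

The case $\gamma=0$ is exactly that of equal weights. Weights in any fixed interval $[a_-,a_+]\subset(0,\infty)$ are admissible for suitable $\theta_\pm$ with $\theta_+/\theta_-=(a_+/a_-)^{1/(1-b)}$ (Appendix A).

We describe the knockout of gene $k$ by the relative losses

$$u_j[k]=1-\frac{h(x_j[k])}{h(\bar x_j)},\qquad \mathbf r[k]=\mathbf P\mathbf u[k].$$

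Thus $u_k[k]=1$, and $r_j[k]=1-x_j[k]/\bar x_j$ for $j\ne k$. The following estimate replaces the approximation in [1, Proposition 1]. The exponential decay in part (a) is familiar from [10].

**Proposition 1.** *There are constants $C_0,C_1$ such that, for every admissible $\mathbf A$:*

*(a) For $j\ne k$, we have $0\le u_j[k]\le r_j[k]\le C_0b^{\operatorname{dist}(k,j)}$ and*

$$(\mathbf M\mathbf u[k])_j\le u_j[k]\le \exp\!\big(2C_0b^{\operatorname{dist}(k,j)}\big)\,(\mathbf M\mathbf u[k])_j. \tag{3}$$

*In particular, $u_j[k]$ is at least the product of the gains on any path from $k$ to $j$.*

*(b) For every $j$, we have $\sum_k u_j[k]\le C_1$.*

*(c) Suppose that all gains are at most $\lambda_+$, and fix $\alpha\in(0,1]$ with $d\lambda_+^\alpha<1$. Then $\sum_k u_j[k]^\alpha$ and $\sum_j u_j[k]^\alpha$ are uniformly bounded.*

Let $\mathcal K$ be the set of genes that are knocked out, one per experiment. RIDS first estimates which of them do not regulate gene $i$. We grant it the exact answer, $\mathcal S_i=\mathcal K\setminus N_i$. It then estimates the $i$th row $\mathbf a_i$ of $\mathbf A$ by solving

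$$\begin{aligned}\min_{\hat{\mathbf a}}\ \|\hat{\mathbf a}\|_1\quad\text{s.t.}\quad&\bar x_i=\hat{\mathbf a}^\top \mathbf h(\bar{\mathbf x}),\quad x_i[k]=\hat{\mathbf a}^\top \mathbf h(\mathbf x[k])\quad(k\in\mathcal K\setminus\{i\}),\\&\hat a_j=0\quad(j\in\mathcal S_i\cup\{i\}),\qquad \hat{\mathbf a}\ge\mathbf 0,\end{aligned}\tag{4}$$

where $\mathbf h$ applies $h$ to each coordinate. This is the program analyzed in [1, Theorem 1].

In the variables $q_j=\hat a_jh(\bar x_j)/\bar x_i$, the objective is proportional to $\sum_j|q_j|/h(\bar x_j)$, and the equations become

$$\sum_jq_j=1,\qquad \sum_jq_ju_j[k]=r_i[k]\quad(k\in\mathcal K\setminus\{i\}). \tag{5}$$

The true solution is $q_j=P_{ij}$.

### 2.1 A sufficient number of knockouts

**H1.** *(a) The parameters $d,b,\theta_\pm$ are fixed. (b) $G$ is uniform among the $d$-regular graphs described above. (c) $\mathbf A$ is admissible, and may depend on $G$ in any way. (d) $\mathcal K=\{k_1,\dots,k_K\}$, where the $k_m$ are uniform on $[n]$ and independent of each other and of $(G,\mathbf A)$.*

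**Theorem 1.** *Assume H1 and $d(1-\gamma)>2$. There is a constant $C$ such that, if*

$$K\ge C\,n^\gamma\log n,$$

*then w.h.p., simultaneously for all $i$, the true row $\mathbf a_i$ is the only feasible point of (4). This remains true without the constraints on $\mathcal S_i$.*

The proof is in Appendix B. At this value of $K$, almost no gene has a perturbed regulator.

### 2.2 Limits on further improvement

**Theorem 2.** *Assume H1.*

*(a) Let $\gamma=0$. There is $c>0$ such that, if $K\le c\log n$, then w.h.p. there is a gene $i$ for which (4) has a minimizer other than $\mathbf a_i$.*

*(b) Let $\gamma>0$ and $0<\varepsilon<\min\{\gamma,1/2\}$. One can choose admissible weights, depending only on $G$ and $\varepsilon$, with the following property. If $K\le n^{\min\{\gamma,1/2\}-\varepsilon}$, then w.h.p. $\mathbf a_1$ is not a minimizer of (4) for gene $1$.*

The proof is in Appendix C. Together, the two theorems give the number of random knockouts needed for perfect recovery by (4):

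$$K=\begin{cases}\Theta(\log n)&\text{for equal weights and } d\ge3,\\ n^{\gamma+o(1)}&\text{for the worst admissible weights, if } d\ge5\text{ and }\theta_+^2\le\theta_-<\theta_+.\end{cases}$$

The examples have a simple form. Given any numbers $\theta_j\in[\theta_-,\theta_+]$, set

$$h(\bar x_j)=1-\frac{\theta_j}{b},\qquad A_{jl}=\frac{\bar x_j}{d\,h(\bar x_l)}\quad(l\in N_j). \tag{6}$$

Then $\bar{\mathbf x}$ is the steady state and $M_{jl}=\theta_j/d$, so $\mathbf A$ is admissible. For part (b), we take $\theta_j=\theta_+$ on a large ball upstream of gene $1$, and $\theta_j=\theta_-$ elsewhere.

### 2.3 The role of the sign constraint

The basic RIDS program [1, Eq. (6)] omits the constraint $\hat{\mathbf a}\ge\mathbf 0$. Theorem 1 does not extend to it.

**Theorem 3.** *Assume H1(a), (c) and (d), with $G$ any $d$-regular graph as above, and fix $\eta>0$. Let $i$ be a given gene with regulators $p,p'$ such that $h(\bar x_{p'})\ge(1+\eta)h(\bar x_p)$. If $K=o(\sqrt n)$, then w.h.p. $\mathbf a_i$ is not a minimizer of (4) without the sign constraint.*

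The proof is in Appendix D. For example, choose each $\theta_j\in\{\theta_-,\theta_+\}$ in (6) by a fair coin, with $\gamma>0$ as small as we like. An expected fraction $1-2^{1-d}$ of the genes meet the hypothesis of Theorem 3. Thus the signed program gets most rows wrong, on average, from $o(\sqrt n)$ knockouts. On the same random networks, (4) gets every row right from $O(n^\gamma\log n)$ knockouts.

## 3 Discussions

**Origin of the exponent.** With $K$ random knockouts, the nearest one lies about $s=\log_d(n/K)$ steps upstream of a gene, while a typical one lies about $T$ steps upstream. Recovery works when the nearby knockouts, attenuated at the worst rate, outweigh the distant ones, attenuated at the best rate. The balance $\theta_-^s=\theta_+^T$ gives $K=n^\gamma$.

**Scope.** Theorem 2 does not contradict [1, Theorem 1], whose expander hypothesis fails here. Nor does it rule out other estimators with fewer experiments. Theorem 1 uses responses that are polynomially small in $n$, and makes no claim at a fixed noise level. We have not determined the exponent for $\gamma>1/2$, or the thresholds for independent random weights or for deliberately chosen knockouts.

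**Conclusions.** In the noiseless random regular setting, non-negative RIDS can succeed far outside the range of its original guarantee. Its cost nevertheless grows with the size of the network, logarithmically for equal weights and polynomially for the worst unequal ones.

## References

[1] H.-T. Wai, A. Scaglione, U. Harush, B. Barzel and A. Leshem. RIDS: Robust identification of sparse gene regulatory networks from perturbation experiments. arXiv:1612.06565, 2016.

[2] H.-T. Wai, A. Scaglione and A. Leshem. Active sensing of social networks. *IEEE Trans. Signal Inf. Process. Netw.*, 2016.

[3] D. L. Donoho and J. Tanner. Sparse nonnegative solution of underdetermined linear equations by linear programming. *PNAS*, 2005.

[4] M. A. Khajehnejad, A. G. Dimakis, W. Xu and B. Hassibi. Sparse recovery of positive signals with minimal expansion. arXiv:0902.4045, 2009.

[5] M. Wang, W. Xu and A. Tang. A unique "nonnegative" solution to an underdetermined system: from vectors to matrices. arXiv:1003.4778, 2010.

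[6] H.-T. Wai, A. Scaglione, B. Barzel and A. Leshem. Joint network topology and dynamics recovery from perturbed stationary points. *IEEE Trans. Signal Process.*, 2019.

[7] D. Hayden, Y. H. Chang, J. Goncalves and C. Tomlin. Compressed sensing for network reconstruction. arXiv:1411.4095, 2014.

[8] T. Gross and N. Blüthgen. Identifiability and experimental design in perturbation studies. bioRxiv 2020.02.03.931816, 2020.

[9] S. Salehkaleybar. One intervention per component is enough: towards identifiability in linear stochastic dynamics from steady state. arXiv:2609.19955, 2026.

[10] B. Barzel and A.-L. Barabási. Universality in network dynamics. *Nature Physics*, 2013.

[11] P. Caputo and M. Quattropani. Stationary distribution and cover time of sparse directed configuration models. arXiv:1909.05752, 2019.

[12] G. Brito, I. Dumitriu and K. D. Harris. Spectral gap in random bipartite biregular graphs and applications. arXiv:1804.07808, 2018.

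## A Proof of Proposition 1

The function $h$ is increasing and concave, and $h(yx)\ge y^bh(x)$ for $0<y\le1$. Hence $\mathbf x\mapsto\mathbf A\mathbf h(\mathbf x)$ is a monotone $b$-contraction in the sup norm of $\log\mathbf x$. The same holds on the remaining coordinates when $x_k=0$, since every gene keeps a regulator. The steady states therefore exist and are unique. Iterating the knockout map from $\bar{\mathbf x}$ shows that $\mathbf x[k]\le\bar{\mathbf x}$.

For $j\ne k$, put $\xi_j=\log(\bar x_j/x_j[k])\ge0$. The steady state equation gives

$$e^{-\xi_j}\ge\sum_{l\ne k}P_{jl}e^{-b\xi_l}.$$

As $1-P_{jk}\ge\lambda_-$, we get $\max_j\xi_j\le\log(1/\lambda_-)/(1-b)$. If $\operatorname{dist}(k,j)\ge2$, the same inequality gives $\xi_j\le b\max_{l\in N_j}\xi_l$. By induction, $\xi_j\le C_0b^{\operatorname{dist}(k,j)}$. Moreover, $u_j[k]\le r_j[k]=1-e^{-\xi_j}\le\xi_j$.

By concavity,

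$$\theta_jr_j[k]\le u_j[k]\le\frac{h'(x_j[k])}{h'(\bar x_j)}\,\theta_jr_j[k].$$

Since $xh''(x)/h'(x)=b-1-2bh(x)\ge-2$, the ratio of derivatives is at most $e^{2\xi_j}$. This proves (a).

Let $\eta>0$ and $0<\alpha\le1$. By (3) and the subadditivity of $y^\alpha$, there is a constant $D_\eta$ such that, for all $j$ and $k$,

$$u_j[k]^\alpha\le\mathbb 1\{\operatorname{dist}(k,j)\le D_\eta\}+\sum_lW_{jl}\,u_l[k]^\alpha,\qquad W_{jl}=\big((1+\eta)M_{jl}\big)^\alpha. \tag{7}$$

For (b), take $\alpha=1$ and $(1+\eta)\theta_+<1$. Summing over $k$ and maximizing over $j$ gives the bound $2d^{D_\eta}/(1-(1+\eta)\theta_+)$. For (c), choose $\eta$ with $d((1+\eta)\lambda_+)^\alpha<1$. This number bounds all row and column sums of $\mathbf W$. We then argue as for (b), or sum (7) over $j$. **Q.E.D.**

We also verify the remark after (2). Let $x_\pm>0$ solve $x_\pm=da_\pm h(x_\pm)$. Monotonicity gives $x_-\le\bar x_j\le x_+$, and $h(x_+)/h(x_-)\le(x_+/x_-)^b$ gives $x_+/x_-\le(a_+/a_-)^{1/(1-b)}$. With $\theta_+=b(1-h(x_-))$, every link satisfies

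$$dM_{jl}\ge b(1-h(x_+))\frac{a_-h(x_-)}{a_+h(x_+)}=\theta_+\frac{a_-}{a_+}\Big(\frac{x_-}{x_+}\Big)^b\ge\theta_+\Big(\frac{a_-}{a_+}\Big)^{1/(1-b)}.$$

## B Proof of Theorem 1

**Proof Outline.** For each pair $i\ne j$, we find many knockouts whose short routes to $i$ all pass through $j$. We combine their responses into a vector that lies above a prescribed obstacle. A maximum principle, of the kind used in optimal stopping, shows that this vector touches the obstacle at every regulator of $i$. It is then a dual certificate for (5).

### B.1 Private ancestors

We generate $G$ by the configuration model. Every gene has $d$ in-stubs and $d$ out-stubs, which are matched uniformly at random. The outcome is simple with probability bounded below, and is then uniform [11, Section 1.1]. So properties that hold w.h.p. transfer to $G$.

We use the standard exploration method, as in [11, Section 2], and reveal the matching one stub at a time. A gene is *seen* once it has been chosen as a root or one of its stubs has been matched. A *collision* is a matching that reaches a seen gene. If $z$ genes are seen, its conditional probability is at most $z/n$.

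**Lemma 1.** *Suppose that an exploration builds sets $F_0,\dots,F_s$, with $|F_0|=1$ and $s\le T$, as follows. At step $\ell$, the in-stubs of $F_\ell$ are all free and are matched, and $F_{\ell+1}$ is the set of previously unseen genes reached. Other stubs may be matched between steps. Assume that at most $p_\ell n$ genes are seen at the end of step $\ell$, where $p_\ell=d^{\ell+1-s}/(8d)$. Then $|F_s|\ge d^{s-1}/2$, except with probability $d^{-sd}n^{o(1)}$. The same holds for out-stubs.*

**Proof.** If step $\ell$ has $X_\ell$ collisions, then

$$|F_s|/d^s=1-\sum_{\ell<s}X_\ell/d^{\ell+1}.$$

Let $\ell_0=\lceil\sqrt{\log n}\rceil$. The probability of $d$ or more collisions in the steps $\ell<\ell_0$ is at most $(2d^{2\ell_0-s})^d=d^{-sd}n^{o(1)}$.

Each $X_\ell$ is dominated by a binomial variable with parameters $d^{\ell+1}$ and $p_\ell$. So $X_\ell\le2d^{\ell+1}p_\ell+\log^2n$, except with probability $e^{-(\log^2n)/3}$. We use this bound for $\ell\ge\ell_0$. Outside the exceptional events,

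$$\frac{|F_s|}{d^s}\ge1-\frac{d-1}{d}-\frac3{8d}-o(1)\ge\frac1{2d}.$$

**Q.E.D.**

Put $t=\lfloor T\rfloor-5$ and $s=\lfloor(1-\gamma)T\rfloor-c_1$, where the constant integer $c_1\ge4$ is chosen below. Call $k$ *private for $(i,j)$* if $\operatorname{dist}(k,j)\le s$ and every walk of length at most $t+1$ from $k$ to $i$ visits $j$. When $i\ne j$, the walk of length zero shows that $i$ itself is not private.

**Lemma 2.** *If $d(1-\gamma)>2$, then w.h.p. every pair $i\ne j$ has at least $d^{s-1}/2$ private genes.*

**Proof.** Let $U_\ell$ be the set of genes that reach $i$ in at most $\ell+t+1-s$ steps while avoiding $j$. Take $i$ and $j$ as roots, and run the exploration of Lemma 1 from $F_0=\{j\}$. Before step $\ell$, reveal $U_{\ell+1}$ by matching the free in-stubs of $U_\ell$.

Then $F_\ell\cap U_\ell=\emptyset$ for every $\ell$, so the in-stubs of $F_\ell$ are free at step $\ell$. At the end of this step, at most $3d^{t+1}d^{\ell+1-s}\le p_\ell n$ genes are seen. Every gene of $F_s$ lies outside $U_s$, and is therefore private. Lemma 1 fails with probability $n^{-d(1-\gamma)+o(1)}=o(n^{-2})$, and a union bound finishes the proof. **Q.E.D.**

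### B.2 The certificate

Fix a graph as in Lemma 2, an admissible $\mathbf A$ and a gene $i$. Define the long-range contribution

$$\tau[k]=\sum_{p\in N_i}(\mathbf M^t\mathbf u[k])_p.$$

By Proposition 1(b), $\sum_k\tau[k]\le\Lambda$, where $\Lambda=dC_1\theta_+^t$. Call $k$ *light* if $\tau[k]\le8\Lambda/d^{s-1}$. At most $d^{s-1}/8$ genes are not light.

For $j\ne i$, let $\Pi_j$ be the set of light genes $k$ that are private for $(i,j)$ and have $\operatorname{dist}(k,j)\ge s/2$. The distance condition removes at most $2d^{s/2}$ genes, so $|\Pi_j|\ge d^{s-1}/4$.

Put $\nu=Kd^{s-1}/n$ and $I_j=\{m\in[K]:k_m\in\Pi_j\}$. By the Chernoff bounds, except with probability $ne^{-\nu/32}$,

$$|I_j|\ge\frac\nu8\quad\text{for all }j\ne i,\qquad\sum_{m:\ k_m\text{ light}}\tau[k_m]\le\frac{2K\Lambda}{n}. \tag{8}$$

If the constant in Theorem 1 is large in terms of $c_1$, then $\nu\ge96\log n$. So (8) holds for all $i$ with probability at least $1-1/n$. Let $\varepsilon_0=(1-\theta_+)/3$.

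**Lemma 3.** *Suppose that $c_1$ is large enough and that (8) holds. Let $f_j\in[1,1+\varepsilon_0]$ be given for $j\ne i$. Then some linear combination $\mathbf g$ of the vectors $\mathbf u[k]$, $k\in\mathcal K\setminus\{i\}$, satisfies $g_j\ge f_j$ for all $j\ne i$, with equality on $N_i$.*

**Proof.** For $\boldsymbol\beta\in[0,2]^{[n]\setminus\{i\}}$, define

$$w_m=\max_{j:\ m\in I_j}\frac{\beta_j}{|I_j|\,u_j[k_m]},\qquad\mathbf g=\sum_mw_m\mathbf u[k_m],$$

where an empty maximum is zero. Then $g_j\ge\beta_j$, and $w_m=0$ if $k_m=i$.

For $m\in I_j$ we have $u_j[k_m]\ge\lambda_-^s$, so $w_m\le16\lambda_-^{-s}/\nu$. Using (8) and $\theta_-^{1-\gamma}=\theta_+$,

$$\sum_mw_m\tau[k_m]\le32d^2C_1\theta_+^t\theta_-^{-s}\le32d^2C_1\theta_+^{-6}\theta_-^{c_1}\le\frac{\varepsilon_0}{C_2}. \tag{9}$$

Here $C_2=\exp(2C_0/(1-b))$, and the last inequality is our choice of $c_1$.

The continuous map $\beta_j\mapsto\max\{0,\beta_j+f_j-g_j\}$ sends the box into itself, because $g_j\ge\beta_j$. By Brouwer's theorem it has a fixed point. There, $g_j\ge f_j$ for all $j\ne i$, with equality on $J=\{j:\beta_j>0\}$. It remains to prove that $N_i\subseteq J$.

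Suppose that $p\in N_i\setminus J$. Take any $m$ with $w_m>0$ and write $k=k_m$. Then $k\in\Pi_j$ for some $j\in J$. Consider upstream walks $p=v_0,v_1,\dots$, with $v_{\ell+1}\in N_{v_\ell}$, stopped on entering $J$ or after $t$ steps.

Suppose that such a walk has not stopped at $v_\ell$. A path from $k$ to $v_\ell$ that visits $j$ has length at least $s/2$. A path that avoids $j$ extends through $v_{\ell-1},\dots,v_0,i$ to a walk that avoids $j$. Since $k$ is private, such a path has length greater than $t-\ell$. Hence

$$\operatorname{dist}(k,v_\ell)\ge\min\{s/2,\ t-\ell\}>0.$$

We may therefore expand $u_p[k]$ along the stopped walks, using the upper bound in (3). After $\ell$ steps, the product of the exponential factors is at most

$$\kappa_\ell=\exp\Big(2C_0\sum_{\ell'<\ell}\big(b^{s/2}+b^{t-\ell'}\big)\Big).$$

We have $\kappa_t\le C_2$, and $\kappa_\ell=1+o(1)$ uniformly for $\ell\le t/2$. So $\kappa_\ell\theta_+^\ell\le\theta_++o(1)$ uniformly for $1\le\ell\le t$.

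Let $\pi_l$ be the probability that the Markov chain $\mathbf P$, started at $p$, first enters $J$ at $l$ and does so within $t$ steps. It does not depend on $k$. The product of gains along a walk of length $\ell$ is at most $\theta_+^\ell$ times its probability. The walks that never enter $J$ contribute at most $C_2(\mathbf M^t\mathbf u[k])_p$. Thus

$$u_p[k]\le(\theta_++o(1))\sum_{l\in J}\pi_lu_l[k]+C_2\tau[k].$$

Multiply by $w_m$ and sum over $m$. Since $g_l=f_l\le1+\varepsilon_0$ on $J$, inequality (9) gives

$$g_p\le(\theta_++o(1))(1+\varepsilon_0)+\varepsilon_0<1.$$

This contradicts $g_p\ge f_p\ge1$. **Q.E.D.**

Now let $\mathbf q\ge\mathbf 0$ satisfy (5) and $q_i=0$. For $\mathbf f$ and $\mathbf g$ as in Lemma 3,

$$\sum_{j\ne i}q_jf_j\le\sum_jq_jg_j=\sum_jP_{ij}g_j=\sum_{j\ne i}P_{ij}f_j.$$

Taking $\mathbf f=\mathbf 1+\varepsilon_0\mathbf e_j$ gives $q_j\le P_{ij}$ for each $j\ne i$. Both sides sum to one, so they are equal. This proves Theorem 1. **Q.E.D.**

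## C Proof of Theorem 2

**Proof Outline.** We find a gene $i$ that responds to every knockout more strongly than the average of some large set $Q$ of genes. The deficit can then be filled exactly, using one direct target of each knockout. This gives a false solution supported mostly on $Q$.

Adding knockouts only shrinks the feasible set, which always contains the true row. So we may take $K$ to be the largest value allowed.

### C.1 Constructing a false solution

For each gene $k$, fix a gene $k^+$ that it regulates. Then $u_{k^+}[k]\ge\lambda_-$. If $K=o(\sqrt n)$, a union bound shows that w.h.p. the $k_m$ are distinct and no $k_m^+$ lies in $\mathcal K$. Also, any given gene is w.h.p. different from all $k_m$ and $k_m^+$. Below, sums over $k\ne l$ run over ordered pairs in $\mathcal K$.

**Lemma 4.** *Let $i\notin\mathcal K$. Suppose that a nonempty set $Q$ and the genes $k^+$, $k\in\mathcal K$, avoid $\mathcal K\cup\{i\}$. Put $v_k=|Q|^{-1}\sum_{j\in Q}u_j[k]$. Assume that, for some $\rho>0$,*

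$$2v_k\le\rho\le r_i[k]\quad(k\in\mathcal K),\qquad\sum_{k\in\mathcal K}r_i[k]\le\frac{\lambda_-}2,\qquad\sum_{k\ne l}r_i[l]\,u_{l^+}[k]\le\frac{\lambda_-\rho}2. \tag{10}$$

*Then (4) has a feasible point with $q_j\ge1/(2|Q|)$ for all $j\in Q$.*

**Proof.** On the box $0\le y_k\le r_i[k]/\lambda_-$, $k\in\mathcal K$, we have $\|\mathbf y\|_1\le1/2$. Consider the map

$$y_k\mapsto\frac{r_i[k]-(1-\|\mathbf y\|_1)v_k-\sum_{l\in\mathcal K\setminus\{k\}}y_lu_{l^+}[k]}{u_{k^+}[k]}.$$

By (10), the numerator lies in $[0,r_i[k]]$. So the map sends the box into itself and has a fixed point. For this fixed point,

$$\mathbf q=(1-\|\mathbf y\|_1)\frac{\mathbf 1_Q}{|Q|}+\sum_{k\in\mathcal K}y_k\mathbf e_{k^+}$$

is non-negative, satisfies (5) and vanishes on $\mathcal K\cup\{i\}$. **Q.E.D.**

Write $\omega_\pm=\log_d(1/\theta_\pm)$, so that $\lambda_\pm^T=n^{-1-\omega_\pm}$ and $\omega_+=(1-\gamma)\omega_-$. For a small constant $\delta>0$, put $\alpha_\pm=1/(1+\omega_\pm-\delta)$. Then $\alpha_\pm<1$ and $d\lambda_\pm^{\alpha_\pm}<1$.

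### C.2 Equal weights

We drop the subscripts $\pm$ and let $K=\lfloor c\log n\rfloor$.

**Step 1: a weakly responding set.** Here $d\mathbf P$ is the adjacency matrix of $G$. By [12, Theorem 4], the biadjacency matrix of a uniform simple $d$-regular bipartite graph w.h.p. has second singular value at most $2\sqrt{d-1}+o(1)$. Our model is obtained by conditioning on a zero diagonal, an event of probability bounded below. So w.h.p.

$$\|\mathbf P-\mathbf 1\mathbf 1^\top/n\|_2\le\sigma$$

for a constant $\sigma\in(1/d,1)$. Fix such a graph, and define $\zeta\in(0,1/2)$ by $\sigma^T=n^{-2\zeta}$.

Let $t=\lfloor T\rfloor-2$ and $O_k=\{j:\operatorname{dist}(k,j)<t\}$. We claim that there is a constant $C_3$ with the following property. For any fixed $X\subseteq[n]$ with $|X|\ge n^{1-\zeta}$, a uniform gene $k$ satisfies

$$|X\cap O_k|\le\frac{|X|}2,\qquad\sum_{j\in X\setminus O_k}u_j[k]\le C_3\lambda^T|X|, \tag{11}$$

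except with probability $O(n^{-\zeta})$.

Write $\sum_{j\in X}(\mathbf P^\ell)_{jl}=|X|/n+E_\ell(l)$. The spectral bound gives $\sum_l|E_\ell(l)|\le n\sigma^\ell$. Counting walks,

$$|X\cap O_k|\le\frac{|X|}9+\sum_{\ell<t}d^\ell|E_\ell(k)|,$$

and the last sum has mean $O(n^{1-2\zeta})$.

For $j\notin O_k$, applying (3) $t$ times gives $u_j[k]\le C_2\theta^t(\mathbf P^t\mathbf u[k])_j$. Hence

$$\sum_{j\in X\setminus O_k}u_j[k]\le C_2\theta^t\Big(\frac{|X|}n\sum_lu_l[k]+\sum_l|E_t(l)|\,u_l[k]\Big).$$

The first sum on the right is bounded, by Proposition 1(c). The second has mean $O(n^{-2\zeta})$, by Proposition 1(b). Markov's inequality and $\theta^T/n=\lambda^T$ now give (11).

Apply the claim with $k=k_m$ to the sets

$$X_m=[n]\setminus\bigcup_{m'<m}O_{k_{m'}},\qquad X'_m=[n]\setminus\bigcup_{m'\ne m}O_{k_{m'}},$$

which are independent of $k_m$. W.h.p., (11) holds for each of these $2K$ sets that has size at least $n^{1-\zeta}$.

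Choose $c$ so small that $2^{-K}\ge n^{-\zeta}$. Induction along the $X_m$ shows that $Q=[n]\setminus\bigcup_mO_{k_m}$ has size at least $n^{1-\zeta}$. Since $Q=X'_m\setminus O_{k_m}$, applying (11) to $X'_m$ gives

$$v_k\le2C_3\lambda^T\qquad(k\in\mathcal K). \tag{12}$$

**Step 2: strongly responding genes.** Fix an integer $D\ge4$ with $\lambda^{-D}\ge4C_3$. We show that, for small $c$, w.h.p. at least $n^{1/3}$ genes $i$ satisfy $\operatorname{dist}(k,i)\le T-D$ for all $k\in\mathcal K$.

This time, condition on distinct $k_1,\dots,k_K$ and explore the configuration model. Choose $L$ with $K\le d^L<dK$, and put $s=\lfloor T\rfloor-D-L$. Explore downstream from all knockouts, level by level, for $s$ levels.

At most $\frac32Kd^{\ell+1}\le p_\ell n$ genes are seen after step $\ell$, so Lemma 1 applies to each knockout. W.h.p. the final levels $F^{(k)}$, $k\in\mathcal K$, each have size at least $\mu n/K$, where $\mu=d^{-D-3}/2$. They are disjoint, and their out-stubs are free.

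Now run $\lceil\sqrt n\rceil$ trials. In each, choose an unseen root $i$ and explore upstream for $L-1$ levels, abandoning the trial at any collision. Then match $K$ of the $d^L$ in-stubs of the last level. The trial succeeds if they land in $K$ different sets $F^{(k)}$. In that case, $\operatorname{dist}(k,i)\le s+L\le T-D$ for every $k\in\mathcal K$.

All trials together match only $O(K\sqrt n)$ stubs. So, given the past, each matching avoids a collision with probability at least $1/2$, and lands in a specified $F^{(k)}$ with probability at least $\mu/(2K)$. For small $c$, each trial succeeds with conditional probability at least

$$2^{-dK}K!\Big(\frac\mu{2K}\Big)^K\ge\Big(\frac{\mu}{2^{d+1}e}\Big)^K\ge n^{-1/10}.$$

The number of successes dominates a binomial variable with mean at least $n^{2/5}$, which proves the assertion.

**Step 3: conclusion.** At most $2Kn^{1/4}$ genes lie within distance $T/4$ downstream of $\mathcal K$. Choose a gene $i$ from Step 2 that is not among them. Then $i$ is none of the genes $k$ or $k^+$ for $k\in\mathcal K$, and $i\notin Q$.

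Put $\rho=\lambda^{T-D}$, and define $\zeta'>0$ by $b^{T/4}=n^{-\zeta'}$. Proposition 1(a) and (12) give

$$2v_k\le\rho\le r_i[k]\le C_0n^{-\zeta'}\qquad(k\in\mathcal K).$$

The first two conditions in (10) follow.

For the third, let $Y=\sum_{k\ne l}u_{l^+}[k]$. Subadditivity and Proposition 1(c) give $\mathbb E\,Y^\alpha=O(K^2/n)$. So w.h.p. $Y\le n^{-(1-\delta)(1+\omega-\delta)}$. The last sum in (10) is at most $C_0n^{-\zeta'}Y$, which is $o(\rho)$ if $\delta$ is small.

Lemma 4 gives a feasible point with at least $|Q|>d$ nonzero entries. All activities are equal, so the objective is constant on the feasible set. This point is therefore a second minimizer. **Q.E.D.**

### C.3 Unequal weights

Let $R=\lfloor(1-\delta)T\rfloor$ and $Z=\{j:\operatorname{dist}(j,1)\le R\}$, so that $|Z|\le2n^{1-\delta}$. Use the weights (6), with $\theta_j=\theta_+$ on $Z$ and $\theta_j=\theta_-$ elsewhere.

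**Step 1: gene $1$ responds strongly.** By [11, Theorem 1.1], the diameter of $G$ is w.h.p. $(1+o(1))T$, hence at most $(1+\delta)T$. A shortest path to gene $1$ then has at most $R+1\le T$ links of gain $\lambda_+$, and at most $2\delta T$ links of gain $\lambda_-$. Thus, for all $k\ne1$,

$$r_1[k]\ge u_1[k]\ge\rho:=\lambda_+^T\lambda_-^{2\delta T}=n^{-1-\omega_+-O(\delta)}. \tag{13}$$

**Step 2: a moment bound at the low gain.** We claim that there is a constant $C_4$ such that, w.h.p.,

$$\sum_ju_j[k]^{\alpha_-}\le C_4\qquad\text{for all }k. \tag{14}$$

Use (7) with $\alpha=\alpha_-$, choosing $\eta$ so that

$$\kappa=\max\big\{((1+\eta)\lambda_+)^{\alpha_-},\ d((1+\eta)\lambda_-)^{\alpha_-}\big\}<1.$$

Let $m_0=\lceil2/\delta\rceil$, and fix a constant $L$ with $(1+2m_0(L+1)^2)\kappa^L\le1/2$.

For a given $k$, reveal the subgraph $H$ formed by the walks of length at most $L$ from $k$. It has bounded size. Except with probability $O(n^{-2})$, it is a tree directed away from $k$, plus at most one extra edge.

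Next reveal $Z$ by exploring upstream from gene $1$. This creates at most $2n^{1-\delta}$ new edges, each of which starts in $H$ with conditional probability $O(1/n)$. Except with probability $O(n^{-2})$, fewer than $m_0$ of them do. So w.h.p. both properties hold for every $k$.

A shortest path from a gene of $H\cap Z$ to gene $1$ follows edges of $H$ until it reaches gene $1$ or the start of a new edge. There are at most $m_0$ such destinations in $H$. Within $H$, a destination can be reached only from its own tree ancestors and from those of the start of the extra edge. Hence $|H\cap Z|\le2m_0(L+1)$.

A walk in $H$ from $k$ is determined by its endpoint and the number of times it uses the extra edge. So at most $2m_0(L+1)^2$ walks from $k$ of length at most $L$ end in $Z$.

Split each walk of length $L$ from $k$ at the time $\ell$ of its last visit to $Z$, taking $\ell=0$ if there is none. Each first part has $\mathbf W$-weight at most $\kappa^\ell$. Its continuations outside $Z$ have total weight at most $\kappa^{L-\ell}$. By the choice of $L$, every column sum of $\mathbf W^L$ is at most $1/2$. Thus $\sum_{\ell\ge0}\mathbf W^\ell$ has bounded column sums, and iterating (7) proves (14).

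**Step 3: a weakly responding set.** Let $\chi=(4C_4K/n)^{1/\alpha_-}<1$, and put

$$Q=\{j\notin Z:\ u_j[k]\le\chi\text{ for all }k\in\mathcal K\}.$$

This set avoids $\mathcal K\cup\{1\}$. By (14), the threshold excludes at most $n/4$ genes, so $|Q|\ge n/2$. Using (14) again, and then $K\le n^{\gamma-\varepsilon}$,

$$v_k\le\frac{2C_4\chi^{1-\alpha_-}}n=O\Big(\frac1n\Big(\frac Kn\Big)^{\omega_--\delta}\Big)\le n^{-1-\omega_+-\varepsilon\omega_-+O(\delta)}.$$

By (13), this is $o(\rho)$ if $\delta$ is small in terms of $\varepsilon$.

**Step 4: conclusion.** The sum $\sum_{k\in\mathcal K}r_1[k]$ has mean $O(K/n)$, so w.h.p. it satisfies the second condition in (10). Let $Y$ be the last sum in (10), with $i=1$. The knockouts are independent, so subadditivity and Proposition 1(c) give

$$\mathbb E\big[Y^{\alpha_+}\mid G\big]\le\frac{K^2}{n^2}\sum_{l\in[n]}r_1[l]^{\alpha_+}\sum_{k\in[n]}u_{l^+}[k]^{\alpha_+}=O(n^{-1-2\varepsilon}).$$

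Here we used $K\le n^{1/2-\varepsilon}$. Hence w.h.p. $Y\le n^{-(1+\varepsilon)(1+\omega_+-\delta)}$, which is $o(\rho)$ for small $\delta$.

Lemma 4 now gives a feasible probability vector $\mathbf q$ with at least half of its mass outside $Z$. The true solution has all its mass on $N_1\subseteq Z$. The cost per unit mass is $1/h(\bar x_j)=(1-\theta_j/b)^{-1}$, which is strictly smaller outside $Z$. So the false solution has a strictly smaller objective. **Q.E.D.**

## D Proof of Theorem 3

Use the genes $k^+$ from Appendix C.1. W.h.p. $i\notin\mathcal K$, and no $k^+$ with $k\in\mathcal K$ lies in $\mathcal K\cup\{i\}$. By Proposition 1(b), the quantity

$$\sum_{k\ne l}u_{l^+}[k]+\sum_{k\in\mathcal K}\big(u_p[k]+u_{p'}[k]\big)$$

has mean $O(K^2/n)$, and so is $o(1)$ w.h.p.

Define $B_{kl}=u_{l^+}[k]-u_{p'}[k]$ for $k,l\in\mathcal K$. Then $\mathbf B$ is a diagonal matrix with entries at least $\lambda_-$, plus a matrix of $\ell_1$ operator norm $o(1)$. Hence the system

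$$(\mathbf B\mathbf y)_k=u_p[k]-u_{p'}[k]\qquad(k\in\mathcal K)$$

has a solution with $\|\mathbf y\|_1=o(1)$. Put

$$\mathbf z=\mathbf e_{p'}-\mathbf e_p+\sum_{l\in\mathcal K}y_l(\mathbf e_{l^+}-\mathbf e_{p'}).$$

This vector sums to zero, is orthogonal to $\mathbf u[k]$ for all $k\in\mathcal K$, and vanishes on $\mathcal S_i\cup\{i\}$. So $q_j=P_{ij}+P_{ip}z_j$ is feasible for the signed program.

All costs $1/h(\bar x_j)$ lie between $1$ and $(1-\theta_+/b)^{-1}$. Passing from the true solution to $\mathbf q$ therefore changes $\sum_j|q_j|/h(\bar x_j)$ by at most

$$P_{ip}\Big(\frac1{h(\bar x_{p'})}-\frac1{h(\bar x_p)}+O(\|\mathbf y\|_1)\Big)\le P_{ip}\,(-\eta+o(1))<0.$$

**Q.E.D.**
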